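\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\D}{\mathcal{D}}

\begin{document}

\title{On the Min-Cut Formula for Heterogeneous Distributed Storage Systems:\\ A Proof by Node Deletion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a heterogeneous Distributed Storage System (DSS), each node has its own storage size and its own admissible sets of helpers. Benerjee and Gupta gave a formula for the least min-cut of the information flow graphs of such a system, when nodes fail one at a time, each helper sends $\beta$ packets, and a data collector may read any $k$ nodes. We give a short proof of this formula. Deleting a node from a heterogeneous DSS leaves a heterogeneous DSS, and the formula obeys the corresponding recursion. Consequently, only the first of the $k$ steps of the classical cut count is needed. The proof covers every finite history of single failures, including those in which a node fails many times.
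\end{abstract}

\section{Introduction}
A Distributed Storage System (DSS) spreads a file over $n$ unreliable nodes so that any $k$ of them suffice to recover it. A failed node is rebuilt from data sent by other nodes, called its helpers. Dimakis et al.\ \cite{DGWWR} (see also \cite{WDR}) found the tradeoff between storage and repair traffic by computing minimum cuts in \emph{information flow graphs}, which record histories of repairs. If each node stores $\alpha$ packets and is rebuilt from any $d\geq k$ helpers sending $\beta$ packets each, the least min-cut is
\begin{equation}
\sum_{j=1}^{k}\min\{\alpha,(d-j+1)\beta\}.
\label{hom}
\end{equation}
Their proof lists the $k$ oldest storage nodes on the collector's side of a cut and counts the cut edges at each in turn.

This count has since been adapted to systems whose nodes differ. Ernvall et al.\ \cite{EEHP} allowed unequal storage sizes and bandwidths. Ahmad and Wang \cite{AW} studied prescribed helper sets. Benerjee and Gupta \cite[Theorem 4]{BG} treated unequal storage sizes together with prescribed families of helper sets, and later considered unequal downloads \cite{BG2}. When nodes differ, the count has a complication: several of the $k$ oldest storage nodes may be successive copies of one physical node. For clustered storage, Prakash, Abdrashitov and M\'edard \cite{PAM,APM} deal with this by skipping repetitions when they form the list. Theirs is the closest argument to ours that we know.

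This paper proves the theorem of Benerjee and Gupta, for all finite histories of single failures, without forming a list. We look at one node, delete it, and apply induction. The formula is theirs, and the estimate at that one node is the first step of the count in \cite{DGWWR}. Passing to a system with one node fewer is familiar as the \emph{shortening} of regenerating codes \cite{RSK,Tian}. Our contribution is the observation that shortening the flow graph makes the rest of the count unnecessary.

\textit{Organization}: Section II sets up the model, and Section III states the theorem. Section IV contains the whole proof, which uses no outside result. Section V compares it with earlier arguments, and Section VI concludes.

\section{Model}
A heterogeneous DSS $\D$ has nodes $U_1,\ldots,U_n$. Node $U_i$ stores $\alpha_i\geq0$ packets, and each helper in a repair sends $\beta\geq0$ packets. Nodes fail one at a time.

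\begin{definition}(Surviving Set):
Each node $U_i$ comes with a nonempty family $\mathscr{S}_i$ of sets of other nodes, called its surviving sets. Any one of them may serve as the set of helpers when $U_i$ fails.
\end{definition}

In \cite{BG} all members of $\mathscr{S}_i$ have the same size $d_i$. We allow arbitrary sizes, including zero, so that the model is closed under deletion of a node.

\begin{example}
\label{ex}
Let $n=4$, $(\alpha_1,\ldots,\alpha_4)=(1,9,9,9)$ and $\beta=2$, and let the only surviving set of each node consist of the other three. We return to this system below.
\end{example}

A finite history of repairs determines an \emph{information flow graph} $G$. A \emph{copy} of $U_i$ in $G$ is a pair of vertices with a \emph{storage edge} $In\to Out$ of weight $\alpha_i$.
\begin{itemize}
\item One initial copy of each node is created, in the order of the indices. The source $s$ has an edge of infinite weight to the $In$ vertex of each.
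\item A repair of $U_i$ from $S\in\mathscr{S}_i$ creates a new copy of $U_i$. For each node of $S$, an edge of weight $\beta$ goes from the $Out$ vertex of its latest copy to the new $In$ vertex.
\item Finally, the data collector $t$ \emph{reads} some nodes. For each of them, an edge of infinite weight goes from the $Out$ vertex of its latest copy to $t$.
\end{itemize}

\begin{definition}(Surviving Sequence):
A surviving sequence is an ordering $U_{i_1},\ldots,U_{i_n}$ of the nodes, together with a set $\eta_j\in\mathscr{S}_{i_j}$ for each $j$. We write $\mathscr{T}$ for the set of all surviving sequences.
\end{definition}

\section{Main Results}
A \emph{cut} of $G$ is a partition $(V,V')$ of its vertices with $s\in V$ and $t\in V'$. The \emph{cut edges} are the edges directed from $V$ to $V'$, and their total weight is the weight of the cut. The least weight of a cut is $\mbox{min-cut}(s,t)$. For $0\leq k\leq n$ put
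\begin{equation}
C_k(\D)=\min_{\mathscr{T}}\sum_{j=1}^{k}
\min\bigl\{\alpha_{i_j},\bigl|\eta_j\setminus\{U_{i_1},\ldots,U_{i_{j-1}}\}\bigr|\beta\bigr\}.
\label{cap}
\end{equation}
This is the quantity that \cite{BG} calls the capacity. There the nodes are numbered along the sequence, so that $i_j$ is written $j$; the reordering is explicit in \cite{BG2}.

\begin{theorem}[Benerjee and Gupta]
\label{main}
Let $\D$ be a heterogeneous DSS with $n$ nodes, and let $0\leq k\leq n$. In every information flow graph of $\D$ in which $t$ reads at least $k$ nodes,
\[
\mbox{min-cut}(s,t)\geq C_k(\D).
\]
Equality holds for some information flow graph in which $t$ reads exactly $k$ nodes.
\end{theorem}

The inequality is Theorem 4 of \cite{BG}, and the equality is asserted just after it. We prove both.

\begin{example}
In Example \ref{ex} with $k=3$, the sum in (\ref{cap}) is $7$, $9$, $11$ or $12$ according as $U_1$ comes first, second, third or last. Hence $C_3=7$.
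\end{example}

\section{Proof of Theorem \ref{main}}
Let $\D-U_i$ be the system obtained by removing $U_i$ from the list of nodes and from every surviving set. Erasing all copies of $U_i$ from a flow graph $G$ of $\D$ leaves a flow graph $G-U_i$ of $\D-U_i$, whose history is that of $G$ without the repairs of $U_i$.

In (\ref{cap}), the node $U_{i_1}$ is removed from $\eta_j$ in every term after the first. Those terms are therefore exactly the terms of a surviving sequence of $\D-U_{i_1}$, and every such sequence arises. Thus for $k\geq1$,
\begin{equation}
C_k(\D)=\min_{i,\;S\in\mathscr{S}_i}\Bigl[\min\{\alpha_i,|S|\beta\}+C_{k-1}(\D-U_i)\Bigr].
\label{rec}
\end{equation}

\begin{proof}[Proof of the inequality]
We use induction on $k$, for all systems at once. The case $k=0$ is trivial. Let $k\geq1$, and let $(V,V')$ be a cut of finite weight, so that the $Out$ vertices joined to $t$ lie in $V'$.

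Take the oldest copy whose $Out$ vertex lies in $V'$, say a copy of $U_i$. All edges entering its $In$ vertex start in $V$, since they come from $s$ or from older $Out$ vertices. So either all of them are cut edges (if $In\in V'$) or its storage edge is (if $In\in V$). This accounts for weight at least $\min\{\alpha_i,|S|\beta\}$, where $S\in\mathscr{S}_i$ is the set from which the copy was built. For an initial copy the entering edge is infinite, so any $S\in\mathscr{S}_i$ will do.

Now erase all copies of $U_i$. The edges just counted disappear, and $(V,V')$ restricts to a cut of $G-U_i$, in which $t$ reads at least $k-1$ nodes. By induction the remaining cut edges weigh at least $C_{k-1}(\D-U_i)$. By (\ref{rec}) the original cut weighs at least $C_k(\D)$.
\end{proof}

\begin{proof}[Proof of the equality]
We use the standard construction \cite{DGWWR}. Take a surviving sequence attaining (\ref{cap}). Repair $U_{i_1},\ldots,U_{i_k}$ in this order from $\eta_1,\ldots,\eta_k$, and let $t$ read these nodes. Let $V'$ consist of $t$, the $k$ new $Out$ vertices, and some of the new $In$ vertices. If the $j$th new $In$ vertex is left in $V$, its storage edge is cut, at cost $\alpha_{i_j}$. If it is put in $V'$, the edges reaching it from initial copies are cut, at cost $|\eta_j\setminus\{U_{i_1},\ldots,U_{i_{j-1}}\}|\beta$. There are no other cut edges, so the cheaper choice for each $j$ gives a cut of weight $C_k(\D)$.
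\end{proof}

\section{Analysis of the Proof}
For a general history, a proof by the classical count has three tasks. It must select and order $k$ copies that belong to distinct nodes. For the $j$th copy, it must determine which helpers can lie in $V'$. It must then add up $k$ disjoint groups of cut edges. Our proof examines a single copy, none of whose helpers lies in $V'$. Distinctness, disjointness and the set differences in (\ref{cap}) all come from the deletion. The only price is (\ref{rec}), which is (\ref{cap}) with its first term split off.

The first task is easy to overlook. The proofs in \cite{BG,BG2} follow a history in which distinct nodes fail in turn. The sketch in \cite[Appendix C]{EEHP} takes the $k$ oldest copies and treats their nodes as distinct. Ahmad and Wang \cite[Proposition 2 and Remark 2]{AW} allow the nodes to repeat, and so obtain only an inequality for general fixed helper sets. The next example shows that the $k$ oldest copies do not suffice, even for a minimum cut.

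\begin{example}
In Example \ref{ex}, let $U_1,U_2,U_1,U_3$ fail in this order, creating copies $a,b,c,e$. Let $t$ read $U_1,U_2,U_3$, whose latest copies are $c,b,e$.

A cut of weight less than $9$ has the initial copies of $U_2,U_3,U_4$ wholly in $V$ and has $b,e$ wholly in $V'$. It therefore pays $4$ at $b$, $2$ at $e$ and at least $1$ at $c$. It cannot also afford the edge from $a$ to $b$, so the $Out$ vertex of $a$ lies in $V'$, which costs at least $1$ more. Cutting the storage edges of $a$ and $c$ gives the minimum weight $8$.

The three oldest copies with $Out\in V'$ are then $a,b,c$. They account for only $1+4+1=6<C_3$. Our induction collects $1$ at $a$ and erases $c$ along with $a$. It then collects $4$ at $b$ and $2$ at $e$, for a total of $7=C_3$.
\end{example}

\begin{remark}
The proof does not need equal downloads. Replace each surviving set $S$ by a vector of nonnegative download amounts indexed by the other nodes, with finitely many vectors allowed for each node. Replace $|S|\beta$ by the sum of the entries, and let removing a node mean dropping its coordinate. Section IV then applies unchanged. If any $d$ other nodes may help, where $k\leq d<n$, and $U_h$ always sends $\beta_h$, this gives the expression in \cite[Theorem 8]{EEHP}. If moreover all $\alpha_i=\alpha$ and all $\beta_h=\beta$, it gives (\ref{hom}).
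\end{remark}

\section{Conclusion}
Once surviving sets may have arbitrary sizes, heterogeneous systems and their flow graphs are closed under deletion of a node. The min-cut bound of Benerjee and Gupta then follows, for every finite history of single failures, from one estimate at the oldest copy on the collector's side of the cut. It would be interesting to know whether deletion also shortens the min-cut computations for systems that repair several nodes together.

\begin{thebibliography}{10}
\bibitem{DGWWR}
A.~G. Dimakis, P.~B. Godfrey, Y.~Wu, M.~J. Wainwright, and K.~Ramchandran, ``Network coding for distributed storage systems,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, no.~9, pp. 4539--4551, 2010.

\bibitem{WDR}
Y.~Wu, A.~G. Dimakis, and K.~Ramchandran, ``Deterministic regenerating codes for distributed storage,'' in \emph{Proc. Allerton Conf. on Communication, Control and Computing}, 2007.

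\bibitem{EEHP}
T.~Ernvall, S.~El~Rouayheb, C.~Hollanti, and H.~V. Poor, ``Capacity and security of heterogeneous distributed storage systems,'' arXiv:1211.0415, 2012.

\bibitem{AW}
I.~Ahmad and C.-C. Wang, ``When and by how much can helper node selection improve regenerating codes?'' arXiv:1401.4509, 2014.

\bibitem{BG}
K.~G. Benerjee and M.~K. Gupta, ``On heterogeneous regenerating codes and capacity of distributed storage systems,'' arXiv:1402.3801, 2014.

\bibitem{BG2}
K.~G. Benerjee and M.~K. Gupta, ``Tradeoff for heterogeneous distributed storage systems between storage and repair cost,'' arXiv:1503.02276, 2015.

\bibitem{PAM}
N.~Prakash, V.~Abdrashitov, and M.~M\'edard, ``The storage vs repair-bandwidth trade-off for clustered storage systems,'' arXiv:1701.04909, 2017.

\bibitem{APM}
V.~Abdrashitov, N.~Prakash, and M.~M\'edard, ``The storage vs repair bandwidth trade-off for multiple failures in clustered storage networks,'' in \emph{Proc. IEEE Information Theory Workshop}, 2017, arXiv:1708.05474.

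\bibitem{RSK}
K.~V. Rashmi, N.~B. Shah, and P.~V. Kumar, ``Optimal exact-regenerating codes for distributed storage at the MSR and MBR points via a product-matrix construction,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~8, pp. 5227--5239, 2011.

\bibitem{Tian}
C.~Tian, ``Exact storage-repair-bandwidth tradeoffs for $(6,5,5)$ and $(7,6,6)$ exact-repair regenerating codes,'' arXiv:2610.28199, 2026.
\end{thebibliography}
\end{document}
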